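# Rank-Based Estimation of Elongated Copula Densities: Pointwise Minimax Rates and the Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of copula densities are computed from ranks, on the understanding that unknown margins cost nothing asymptotically. We determine how far this holds when the density is elongated along the diagonal, as happens under strong dependence and in some joint tails. Consider a ridge of length $u_0$ and width $\sigma$ that is Hölder smooth of order $\beta>1/2$ in its own coordinates and has exponentially little mass away from it. For a sample of size $n$, put $N=nu_0$ and $m=n\sigma$. With known margins, the pointwise minimax error relative to the height $1/\sigma$ is of order $N^{-\beta/(2\beta+2)}$. With unknown margins, and $m$ at least a fixed power of $\log N$, we prove that it is of order
$$N^{-\beta/(2\beta+2)}+\{m\log(e+N/m^{\beta+1})\}^{-\beta/2}.$$
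The rate is attained by an estimator that removes the noise in the ranks by an exact deconvolution. We also prove that, as $N\to\infty$, uniformly consistent estimation over this class is possible if and only if $m\ge N^{-o(1)}$. This range includes cases in which almost every observation near the target has the same rank in both variables.

JEL Classification: C13; C14

Keywords: *copula density; pseudo-data; strong dependence; deconvolution; minimax lower bound*

## 1 Introduction

Let $(X,Y)$ have continuous marginal distributions $F_X$ and $F_Y$. The copula density $c$ is the density of $(U,V)=(F_X(X),F_Y(Y))$. Because the margins are rarely known, $c$ is estimated from the pseudo-data $(\hat U_i,\hat V_i)$, which are the ranks divided by $n+1$.

A successful approach is to smooth the pseudo-data after a Probit transformation (Charpentier et al., 2006; Geenens et al., 2017). Wen and Wu (2020) refine it with two concerns in mind. Risk management needs accuracy in the joint tails, and dependence stretches the density along a diagonal. They address these concerns with a directional taper and a non-diagonal bandwidth matrix. Their Remark 1 gives the usual justification for pseudo-data: the margins are estimated faster than any density can be.

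This justification has been confirmed for a fixed copula at a fixed interior point (Geenens et al., 2017; Wen and Wu, 2020), and for wavelet estimators of bounded smooth densities (Genest et al., 2009; Autin et al., 2010). These results are not uniform in the elongation of the density or in the depth of the tail. For example, the Gaussian bias formula (5.4) of Wen and Wu contains the factor $(1-\rho^2)^{-3}$. With known margins elongation is harmless, since one can stretch the ridge back into a square. Ranks cannot be stretched in this way.

We ask how much of an elongated density the ranks retain. The answer depends on the number $N$ of observations along the ridge and the number $m$ that fall within one ridge width. For pointwise estimation on ridges with smoothness $\beta>1/2$ and exponential decay (Appendix A), there are three regimes as $N\to\infty$.

1. The known-margin rate is attainable if and only if $m\gtrsim N^{1/(\beta+1)}$.
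2. Below this level, and down to a power of $\log N$, the exact rate is $\{m\log(e+N/m^{\beta+1})\}^{-\beta/2}$. Lengthening the ridge then helps only logarithmically.
3. Uniform consistency survives exactly as long as $m\ge N^{-o(1)}$. In particular it can hold when $m\to0$.

The lower bounds apply to all estimators, whether or not they use only ranks.

Our estimator adapts deconvolution kernels (Stefanski and Carroll, 1990) and their counterparts for Poisson mixtures (Zhang, 1995). The closest precedent for the rate is Vinayak et al. (2019), who obtain the Wasserstein rate $(t\log N)^{-1/2}$ for a mixing distribution from $N$ independent binomial counts of size $t$, in a range of $t$. In our problem the errors are dependent, their law is determined by the unknown density, and the joint pattern of the ranks carries more information than the individual rank differences.

The main task is to bound that joint information. As in classical deconvolution (Fan, 1991), we use oscillating alternatives. We then expand the law of the ranks over clusters of oscillations, and suppress each term by deforming one margin analytically. The expansion is the polymer expansion of statistical mechanics (Friedli and Velenik, 2017), and the deformation is inspired by the complex translations of McBryan and Spencer (1977). Deformations of the margins were used to study parametric rank likelihoods by Hoff et al. (2014).

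Section 2 defines the problem and the estimator. Section 3 states the main results and Section 4 gives the bandwidth. Sections 5 and 6 treat high correlation and joint tails, and Section 7 concludes. The appendices contain the assumptions and proofs.

## 2 Estimator

### 2.1 Preliminaries

Fix a level $u_0\in(0,1/2]$ and a width $0<\sigma\le u_0/20$. Both may depend on $n$. Upper tails and negative dependence reduce to this case by reflection. Put
$$N=nu_0,\qquad m=n\sigma,\qquad L=\log(e+N/m^{\beta+1}).$$
The ridge coordinates and the rescaled density are
$$x=\frac{u-u_0}{u_0},\qquad z=\frac{v-u}{\sigma},\qquad f(x,z)=\sigma c(u,v),$$
so that $c\,du\,dv=f\,du\,dz$. For a fixed $z_0\in[-1/2,1/2]$, the target is
$$f(0,z_0)=\sigma c(u_0,u_0+\sigma z_0).$$
When the ridge has height of order $1/\sigma$, error in $f$ is equivalent to relative error in $c$.

Let $\mathcal C$ be the class of copula densities satisfying Assumptions 2 and 3 of Appendix A with constants $\beta$ and $M$. The first asks that $f$ be $\beta$-Hölder near the target. The second asks that the probability of $U$ and $V$ lying on opposite sides of an interval near $u_0$ decay exponentially in its length, at scale $\sigma$. Define
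$$\mathcal R_n=\inf_{\hat f}\ \sup_{c\in\mathcal C}\ \sup_{F_X,F_Y}\big[\mathbb E\{\hat f-f(0,z_0)\}^2\big]^{1/2}.$$
The infimum is over all functions of the observations $(X_i,Y_i)$, and the margins range over all continuous distributions. Let $\mathcal R_n^{\rm known}$ be the corresponding risk when the $(U_i,V_i)$ are observed.

For a point $p=(u,v)$, define
$$\chi_p(U,V)=\mathbf 1\{V\le v\}-\mathbf 1\{U\le u\},\qquad \Gamma(p,p')=\sigma^{-1}\mathbb E(\chi_p\chi_{p'}).$$
An observation has $\chi_p\ne0$ exactly when it is discordant with $p$. Since the margins of a copula are uniform,
$$\mathbb E\chi_p=v-u=\sigma z. \tag{2.1}$$

**Remark 1.** *Given $(U_i,V_i)=p$, the difference between the two ranks of observation $i$ is $\sum_{j\ne i}\chi_p(U_j,V_j)$. Near the target, the expected number of nonzero terms is $O(m)$; see (B.2). The pseudo-data therefore measure $z$ with noise $O(m^{-1/2})$. If $m\to0$, the two ranks coincide with probability tending to one.*

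### 2.2 Rank deconvolution estimator

Let $K_1$ be a continuously differentiable kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $K_2$ be a kernel whose Fourier transform $K_2^{\rm ft}$ is real, even, smooth, supported on $[-1,1]$ and equal to one near zero. For $0<h\le1/8$, put $\kappa(z)=h^{-1}K_2\{(z-z_0)/h\}$.

Let $\lambda=n/4$ and $\mu=\lambda\sigma$. Draw three independent Poisson numbers with mean $\lambda$, and take disjoint subsamples $\Pi_1,\Pi_2,\Pi_3$ of these sizes. If their sum exceeds $n$, set the estimate to zero.

The first subsample locates the ridge. Put
$$\tilde F(u)=\lambda^{-1}\#\{j\in\Pi_1:U_j\le u\},\qquad \tilde G(v)=\lambda^{-1}\#\{j\in\Pi_1:V_j\le v\},$$
$$\ell(u)=\frac1{u_0h}K_1\Big(\frac{\tilde F(u)-u_0}{u_0h}\Big),\qquad w(u,v)=\ell(u)\,\mathbf 1\{|\tilde G(v)-\tilde F(u)|\le2\sigma\}.$$

The second subsample measures position across the ridge. Let $D_p^{\pm}$ be the number of its members with $\chi_p=\pm1$, and define the real number
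$$\Psi_p=\frac1{2\pi}\int K_2^{\rm ft}(h\xi)\,e^{-i\xi z_0}\Big(1+\frac{i\xi}\mu\Big)^{D_p^+}\Big(1-\frac{i\xi}\mu\Big)^{D_p^-}d\xi .$$

The estimator $\hat f_h$ is
$$\tilde f=\lambda^{-1}\sum_{p\in\Pi_3}w(p)\Psi_p \tag{2.2}$$
truncated to $[0,M]$. It uses only comparisons between observations. Averaging over the random subsamples gives a function of the pseudo-data with no larger mean squared error.

The next identity explains the construction.

**Proposition 1.** *Let $\Pi_2$ be a Poisson process with intensity $\lambda c$, where $c$ is any copula density. Then*
$$\mathbb E\Psi_p=\kappa(z),\qquad \mathbb E(\Psi_p\Psi_{p'})=\sum_{j\ge0}\frac{\Gamma(p,p')^j}{j!\,\mu^j}\,\kappa^{(j)}(z)\kappa^{(j)}(z').$$
*The same identities hold with $\kappa$ replaced by a polynomial $P$, if $\Psi_p$ is replaced by*
$$P(\partial_\xi)\big\{(1+\xi/\mu)^{D_p^+}(1-\xi/\mu)^{D_p^-}\big\}\big|_{\xi=0}.$$

**Remark 2.** *The law of the noise in $D_p^+-D_p^-$ depends on the unknown copula. By (2.1), its effect on the mean can nevertheless be removed exactly, without estimating that law.*

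## 3 Asymptotic properties

Throughout, $\beta>1/2$ and $M\ge M_0(\beta)$, a sufficiently large constant. We first bound the risk of the estimator.

**Theorem 1.** *There is a constant $C_1=C_1(\beta,M)$ such that, under Assumptions 1–3, if $N\ge2$, $m\ge C_1\log N$ and $0<h\le1/8$, then*
$$\mathbb E\{\hat f_h-f(0,z_0)\}^2\le C_1\Big\{h^{2\beta}+\frac1{Nh^2}\exp\Big(\frac{C_1}{mh^2}\Big)\Big\}. \tag{3.1}$$

Without the exponential factor, (3.1) is the usual bound for known margins. Our main result shows that the loss caused by this factor is unavoidable.

**Theorem 2.** *Fix $\beta>1/2$, $M\ge M_0(\beta)$ and $A>\max\{5,\,6/(2\beta-1)\}$. The following statements hold for $N\ge N_0$. The number $N_0$ and the implied constants depend only on $\beta$, $M$ and $A$.*

*(i) For every $m$, $\mathcal R_n^{\rm known}\asymp N^{-\beta/(2\beta+2)}$.*

*(ii) If $m\ge(\log N)^A$, then*
$$\mathcal R_n\asymp N^{-\beta/(2\beta+2)}+\big\{m\log(e+N/m^{\beta+1})\big\}^{-\beta/2}. \tag{3.2}$$

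*(iii) If $m<(\log N)^A$, then $\mathcal R_n\gtrsim(\log N)^{-(A+1)\beta/2}$.*

*Consequently, as $N\to\infty$, the ratio $\mathcal R_n/\mathcal R_n^{\rm known}$ stays bounded if and only if $N/m^{\beta+1}$ does.*

Part (iii) leaves room for slow convergence. The next theorem says exactly when it occurs.

**Theorem 3.** *Fix $\beta>1/2$, $M\ge M_0(\beta)$ and $z_0$, and let $N\to\infty$. Then*
$$\mathcal R_n\to0\quad\Longleftrightarrow\quad\liminf\frac{\log m}{\log N}\ge0 .$$
*If $m\le N^{-\epsilon}$ for a fixed $\epsilon>0$, then $\liminf\mathcal R_n>0$.*

**Remark 3.** *Take $m=1/\log N$. By Remark 1, the pseudo-data near the target collapse onto the diagonal, and yet the density is estimable. When $m\ge N^{-o(1)}$, the sample still contains many crowded groups of every fixed size, and their internal orders determine the moments of the ridge profile. When $m\le N^{-\epsilon}$, the groups have bounded size and reveal only finitely many functionals of it.*

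## 4 Smoothing parameter selection

We balance the two terms of (3.1) by taking
$$h_*=\max\Big\{N^{-1/(2\beta+2)},\ \Big(\frac{2C_1}{mL}\Big)^{1/2}\Big\}.$$
If $m\ge C_1\log N$ and $N$ is large, then $h_*\le1/8$. Write $y=N/m^{\beta+1}$. The exponential factor in (3.1) is at most $(e+y)^{1/2}$.

If $y\le1$, this factor is bounded and $(Nh_*^2)^{-1}\le h_*^{2\beta}$. If $y>1$, the ratio of the second term of (3.1) to the first is at most a constant times
$$y^{-1}(e+y)^{1/2}\log^{\beta+1}(e+y),$$
which is bounded. In both cases the root mean squared error is $O(h_*^\beta)$. This proves the upper bound in (3.2).

The ranks thus resolve details of size $(mL)^{-1/2}$. When $L$ is large, this is finer than the noise level $m^{-1/2}$ of Remark 1.

## 5 Highly correlated near-Gaussian copulas

Take $u_0=1/2$ and $\sigma=\sqrt{1-\rho^2}/2$, with $\rho$ close to one. Appendix B.3 shows that $\mathcal C$ contains the Gaussian copula with correlation $\rho$. Here $N\asymp n$ and $m\asymp n\sqrt{1-\rho}$. For $\beta=2$, the smoothness used by Wen and Wu (2020), Theorems 2 and 3 give the following.

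**Corollary 1.** *Let $\beta=2$ and $1-\rho=n^{-b}$ with $b>0$. Over this class, $\mathcal R_n^{\rm known}\asymp n^{-1/3}$ for every $b$, whereas*
$$\mathcal R_n\asymp\begin{cases}n^{-1/3},&b\le4/3,\\ n^{-(1-b/2)}/\log n,&4/3<b<2.\end{cases}$$
*Moreover, $\mathcal R_n\to0$ if and only if $b\le2$.*

**Remark 4.** *The displayed lower bounds are proved with copula densities whose ratio to the Gaussian one tends to one uniformly on the square. A Gaussian taper or a Gaussian parametric start therefore cannot avoid them, even when $\rho$ is known.*

## 6 Estimation in the joint tails

A thin ridge can also occur in the tail of one fixed copula. For $\gamma>0$, consider family (4.2.20) of Nelsen (2006),
$$\mathsf C(u,v)=\big\{\log\big(e^{u^{-\gamma}}+e^{v^{-\gamma}}-e\big)\big\}^{-1/\gamma}. \tag{6.1}$$
Its density belongs to $\mathcal C$ with $\sigma=u_0^{1+\gamma}/20$, for one $M$ and all $u_0$. The Clayton density belongs to $\mathcal C$ with $\sigma=u_0/20$. Both facts are checked in Appendix C.

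When $\sigma\asymp u_0$, we have $m\asymp N$, and the known-margin rate holds at every depth with $nu_0\to\infty$. When the ridge narrows faster, Theorems 2 and 3 give a different picture.

**Corollary 2.** *Let $\beta>1/2$, $\gamma>0$, $u_0=n^{-a}$ with $0<a<1$, and $\sigma=u_0^{1+\gamma}/20$. Put $a_1=\beta/\{\beta+\gamma(\beta+1)\}$ and $a_2=1/(1+\gamma)$. The minimax risk over $\mathcal C$ behaves as follows.*

| Depth of the tail | $\mathcal R_n$ |
|---|---|
| $a\le a_1$ | $\asymp n^{-(1-a)\beta/(2\beta+2)}$, as with known margins |
| $a_1<a<a_2$ | $\asymp(n^{1-a(1+\gamma)}\log n)^{-\beta/2}$ |
| $a=a_2$ | tends to zero, no faster than a power of $1/\log n$ |
| $a>a_2$ | bounded away from zero |

For $\gamma=1$, uniform consistency is lost at every level $n^{-a}$ with $a>1/2$, although about $n^{1-a}$ observations lie beyond that level. These statements concern the nonparametric class containing (6.1), not estimation within that parametric family.

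## 7 Concluding remarks

For smooth diagonal ridges, unknown margins impose a resolution limit governed by the number of observations within one ridge width. Pseudo-data retain the known-margin rate exactly when this limit is no coarser, in order, than the usual bandwidth.

Our results concern pointwise loss and $\beta>1/2$. For $m<(\log N)^A$ we identify when consistency is possible, but not the exact rate. The estimator uses $\sigma$, $\beta$ and $M$, and we have not studied its numerical performance. Integrated loss, adaptive tuning and higher dimensions are left for future work.

# Appendices

## A Assumptions

**Assumption 1.** *The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d., with continuous margins and copula density $c$.*

**Assumption 2.** *On $[-1/4,1/4]\times[-3,3]$, the function $f$ and its partial derivatives of order less than $\beta$ are bounded by $M$. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.*

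**Assumption 3.** *For $u_0/2\le a\le b\le3u_0/2$,*
$$\mathbb P\{\min(U,V)\le a,\ \max(U,V)>b\}\le M\sigma\exp\Big(-\frac{b-a}{M\sigma}\Big).$$

The density need not be smooth or bounded outside the region in Assumption 2.

## B Proofs

The letter $C$ denotes positive constants depending only on $\beta$, $M$ and the fixed kernels and cutoffs. For a Poisson process $\Pi$ with finite intensity measure $\Lambda$ and a complex integrable function $\psi$, we use the formula
$$\mathbb E\prod_{p\in\Pi}\{1+\psi(p)\}=\exp\int\psi\,d\Lambda. \tag{B.1}$$

### B.1 Proof of Proposition 1

For complex $\xi$, put $Z_p(\xi)=\prod_{\Pi_2}(1+\xi\chi_p/\mu)=(1+\xi/\mu)^{D_p^+}(1-\xi/\mu)^{D_p^-}$. By (2.1) and (B.1),
$$\mathbb EZ_p(\xi)=e^{\xi z},\qquad \mathbb E\{Z_p(\xi)Z_{p'}(\xi')\}=e^{\xi z+\xi'z'}\sum_{j\ge0}\frac{\{\xi\xi'\Gamma(p,p')\}^j}{j!\,\mu^j}.$$
Fourier inversion along the imaginary axis gives the first assertion. Differentiation at zero gives the second. □

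### B.2 Proof of Theorem 1

Since $\hat f_h\in[0,M]$, we may assume $Nh^2\ge1$ and ignore events of probability $O(1/N)$. The subsample sizes sum to more than $n$ with probability at most $12/n$. We may therefore treat $\Pi_1,\Pi_2,\Pi_3$ as independent Poisson processes with intensity $\lambda c$.

*Step 1: bounds on $\Gamma$.* For $u\in[u_0/2,3u_0/2]$, Assumption 3 gives $\mathbb E|\chi_{(u,u)}|\le M\sigma$. Since $V$ is uniform,
$$|\Gamma(p,p')|\le\sigma^{-1}\mathbb E|\chi_p|\le M+|z|. \tag{B.2}$$

Write $\Gamma_{u,u'}(z,z')$ for $\Gamma(p,p')$, and let $J\subset[3u_0/4,5u_0/4]$ be an interval. For every value of $(U,V)$,
$$\int_J|\chi_{(u,u+\sigma z)}-\chi_{(u,u+\sigma y)}|\,du\le\sigma|z-y|.$$
Together with (B.2), this gives, for $z,z',y,y'\in[-3,3]$,
$$\iint_{J^2}|\Gamma_{u,u'}(z,z')-\Gamma_{u,u'}(y,y')|\,du\,du'\le C\sigma|J|\,(|z-y|+|z'-y'|). \tag{B.3}$$
Assumption 3 also gives $|\Gamma_{u,u'}(0,0)|\le Me^{-|u-u'|/(M\sigma)}$. Hence, by (B.3),
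$$\iint_{J^2}|\Gamma_{u,u'}(z_0,z_0)|\,du\,du'\le C\sigma|J|. \tag{B.4}$$

*Step 2: the first subsample.* Let
$$\Delta=\sup_{u\le2u_0}\{|\tilde F(u)-u|+|\tilde G(u)-u|\}.$$
Doob's inequality gives $\mathbb E\Delta^2\le Cu_0^2/N$, so we may assume $\Delta\le u_0/16$. Then $\ell$ vanishes outside $J=\{u:|u-u_0|\le u_0h+\Delta\}$. Moreover $\mathbb E|J|\le Cu_0h$.

We may also assume that
$$|\tilde G(u+\sigma z)-\tilde F(u)-\sigma z|<\sigma\quad\text{for all }|u-u_0|\le u_0/4,\ z\in\{\pm1,\pm3\}. \tag{B.5}$$
To see this, take a grid of mesh at most $\sigma/2$. By monotonicity, it suffices that $\tilde G(a'+\sigma z)-\tilde F(a)$ differ from its mean by less than $\sigma/2$ for all adjacent grid points $a,a'$. After multiplication by $\lambda$, this variable is a difference of independent Poisson variables whose means are $O(m)$, by (B.2). Bernstein's inequality bounds the total failure probability by $C(N/m)e^{-m/C}$. This is $O(1/N)$ when $C_1$ is large.

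From now on we condition on $\Pi_1$. For $u\in J$, put
$$e_u(z)=f(x,z)\,\mathbf 1\{|\tilde G(u+\sigma z)-\tilde F(u)|\le2\sigma\}.$$
By (B.5) and monotonicity, $e_u=f(x,\cdot)$ on $[-1,1]$ and $e_u=0$ outside $[-3,3]$. Also $0\le e_u\le M$.

*Step 3: bias.* By Proposition 1, the conditional mean of $\tilde f$ is $\iint\ell(u)\kappa(z)e_u(z)\,dz\,du$. For every real $z$, the function $e_u$ differs from its Taylor polynomial at $z_0$ by at most $C|z-z_0|^\beta$. The kernel $K_2$ decays rapidly and all its moments of positive order vanish. Therefore
$$\int\kappa e_u\,dz=f(x,z_0)+O(h^\beta).$$

Let $\ell_0(u)=(u_0h)^{-1}K_1(x/h)$. Since $\ell=\ell_0\circ\tilde F$,
$$\int|\ell-\ell_0|\le2\Delta\int|\ell_0'|\le\frac{C\Delta}{u_0h}.$$
The conditional bias is thus $O\{h^\beta+\Delta/(u_0h)\}$. Its mean square is $O\{h^{2\beta}+(Nh^2)^{-1}\}$.

*Step 4: variance.* The conditional variance of $\tilde f$ is $V_1+V_2$, where
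$$V_1=\lambda^{-1}\int w^2\,\mathbb E(\Psi_p^2)\,c\,dp,\qquad V_2=\iint w(p)w(p')\operatorname{Cov}(\Psi_p,\Psi_{p'})\,c(p)c(p')\,dp\,dp'.$$
Plancherel's identity gives $\int(\kappa^{(j)})^2\le Ch^{-1-2j}$. By Proposition 1 and (B.2),
$$V_1\le\frac{C|J|}{n(u_0h)^2h}\,e^{C/(mh^2)}.$$

For $V_2$ we must bound, for each $j\ge1$,
$$\mathcal V_j=\iint_{J^2}\Big|\iint\kappa^{(j)}(z)\kappa^{(j)}(z')\,e_u(z)e_{u'}(z')\,\Gamma_{u,u'}(z,z')^j\,dz\,dz'\Big|\,du\,du'.$$
Three integrations by parts in the Fourier integral give $\int(1+|y|)|K_2^{(j)}(y)|\,dy\le C^j$. Since $\beta>1/2$, we have $|e_u(z)-e_u(z_0)|\le C|z-z_0|^{1/2}$ for all $z$. As $\int\kappa^{(j)}=0$, it follows that
$$\Big|\int\kappa^{(j)}e_u\,dz\Big|\le C^jh^{1/2-j}.$$

Put $\Gamma_0=\Gamma_{u,u'}(z_0,z_0)$ and split $\Gamma^j=\Gamma_0^j+(\Gamma^j-\Gamma_0^j)$. By the last display and (B.4), the first part contributes at most $C^j\sigma|J|h^{1-2j}$ to $\mathcal V_j$. The second part obeys the same bound, by $|\Gamma^j-\Gamma_0^j|\le C^j|\Gamma-\Gamma_0|$ and (B.3). Thus
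$$V_2\le\frac C{(u_0h)^2}\sum_{j\ge1}\frac{\mathcal V_j}{j!\,\mu^j}\le\frac{C\sigma|J|h}{(u_0h)^2}\cdot\frac{e^{C/(mh^2)}}{mh^2}.$$
Since $\mathbb E|J|\le Cu_0h$ and $m=n\sigma$, both $V_1$ and $V_2$ contribute at most $C(Nh^2)^{-1}e^{C/(mh^2)}$. □

### B.3 Proof of Theorem 2

The upper bound in (ii) was obtained in Section 4. For the upper bound in (i), apply the product kernel $K_1\otimes K_1$ to the true ridge coordinates. Its bias is $O(h^\beta)$ and its variance is $O\{(Nh^2)^{-1}\}$. It remains to prove the lower bounds.

#### Reduction to ranks

The following use of Ramsey's theorem goes back to Moran et al. (1985).

**Lemma 1.** *The value of $\mathcal R_n$ is unchanged if the infimum is restricted to functions of the ranks.*

*Proof.* Take an estimator $\hat f$, without loss of generality with values in $[0,M]$, and let $\epsilon>0$. Consider positive integers $i_1<\dots<i_n<j_1<\dots<j_n$ and permutations $r,r'$. Average $\hat f$ over independent variables $X_a$ uniform on $[i_{r_a},i_{r_a}+1]$ and $Y_a$ uniform on $[j_{r'_a},j_{r'_a}+1]$. Colour the set of $2n$ integers by the list of these averages over all $(r,r')$, rounded down to multiples of $\epsilon$.

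There are finitely many colours. By Ramsey's theorem, some infinite set of integers has all its $2n$-subsets of one colour. This colour defines a rank estimator $T(r,r')$.

Let $F_X$ be uniform on the unit intervals starting at the first $l$ members of this set. Define $F_Y$ in the same way from the next $l$ members. Replace $c$ by its averages on the $l\times l$ grid. As $l\to\infty$, this changes the law of the sample by $o(1)$ in total variation, and the probability that two observations share an interval tends to zero. Otherwise, the conditional mean of $\hat f$ given the interval of each observation is within $\epsilon$ of $T$. By Jensen's inequality, the root mean squared error of $T$ at $c$ exceeds the maximal one of $\hat f$ by at most $\epsilon$. □

#### A family of near-Gaussian copulas

Put $\tau=\sigma/u_0=m/N$ and $\rho=\sqrt{1-\tau^2}$. Let $c^*$ place mass $2u_0$ on $[0,2u_0]^2$ according to the rescaled Gaussian copula with correlation $\rho$, and spread the remaining mass uniformly on $[2u_0,1]^2$. On the first square use the Probit coordinates
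$$s=\frac\rho\tau\,\Phi^{-1}\Big(\frac u{2u_0}\Big),\qquad t=\frac1\tau\,\Phi^{-1}\Big(\frac v{2u_0}\Big),$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. The target has coordinates $(0,t_0)$ with $|t_0|<1$.

In a sample of Poisson size with mean $2n$, the points in this square form a Poisson process with intensity
$$g^*(s,t)=\frac{4m}\rho\,\phi(\tau s/\rho)\,\phi(t-s).$$
In general, an intensity $g$ corresponds to the rescaled density
$$f=\frac{\rho\,g}{8m\,\phi(\tau s/\rho)\,\phi(\tau t)}. \tag{B.6}$$

Let $k\ge\beta+3$ be an integer, and let $\omega\ge100k^3$ be large. Fix a smooth function $b_1$, supported in $[-1,1]$ and equal to one near zero. Choose a smooth $b_2$, supported in $[-10k^2/\omega,10k^2/\omega]$ and equal to one near zero, such that
$$|b_2^{(l)}|\le(\omega/k)^l,\qquad 0\le l\le k+2.$$
To obtain $b_2$, convolve the indicator of $[-5k^2/\omega,5k^2/\omega]$ with $k+2$ copies of a smooth density on $[-2k/\omega,2k/\omega]$ whose derivative has $L^1$ norm at most $\omega/k$.

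With $\zeta=t-s-t_0$, define for each phase $\varphi$
$$d_\varphi=\partial_s\partial_t\big\{m\omega^{-\beta-2}\,b_1(\omega\tau s)\,b_2(\zeta)\cos(\omega\zeta+\varphi)\big\}=\operatorname{Re}\{e^{i(\omega\zeta+\varphi)}B(s,\zeta)\}.$$
The envelope $B$ is supported in $|s|\le1/(\omega\tau)$, $|\zeta|\le10k^2/\omega$, and satisfies
$$B(0,0)=m\omega^{-\beta},\qquad|\partial_\zeta^lB|\le Cm\omega^{-\beta}(\omega/k)^l\quad(0\le l\le k). \tag{B.7}$$
On this support $g^*\ge m/C$, so $|d_\varphi|\le C\omega^{-\beta}g^*\le g^*/2$. Also $d_\varphi$ integrates to zero in each variable. Hence $g_\varphi=g^*+d_\varphi$ defines a copula density $c_\varphi$. By (B.6),
$$f_0(0,z_0)-f_\pi(0,z_0)\ge\omega^{-\beta}. \tag{B.8}$$

We check Assumption 2. With $Q_0(x)=\Phi^{-1}\{(1+x)/2\}$,
$$\tau s=\rho Q_0(x),\qquad\tau t=Q_0(x+\tau z),\qquad t-s=\frac{Q_0(x+\tau z)-Q_0(x)}\tau+\frac{1-\rho}\tau Q_0(x).$$
These functions and their derivatives are bounded on the rectangle of Assumption 2, uniformly in $\tau$. The same is therefore true of $f^*$. The derivatives of $f_\varphi-f^*$ of order $l\le\lceil\beta\rceil$ are $O(\omega^{l-\beta})$. Assumption 2 follows by interpolation.

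For Assumption 3, let $(Z_1,Z_2)$ be the normal scores under $c^*$ on the first square. Their difference has variance at most $2\tau^2$ and is independent of their average. The event in Assumption 3 requires $|Z_1-Z_2|>(b-a)/u_0$, and confines the average to an interval of length at most $|Z_1-Z_2|$. Its probability is thus at most $C\sigma e^{-(b-a)^2/(4\sigma^2)}$. Since $c_\varphi\le2c^*$, both $c^*$ and all $c_\varphi$ belong to $\mathcal C$ for $M\ge M_0(\beta)$.

By (B.7), $n\int(c_0-c_\pi)^2/c_\pi\le CNk^2\omega^{-2\beta-2}$. Fix $k$ and take $\omega$ to be a large multiple of $N^{1/(2\beta+2)}$. The two sample laws are then within $1/2$ in total variation. With (B.8), this proves the lower bound in (i). The same lower bound holds for $\mathcal R_n\ge\mathcal R_n^{\rm known}$.

#### The ranks do not reveal the phase

Let $\mathbb E_\varphi$ refer to the Poisson process with intensity $g_\varphi$, and put $\eta^2=km\omega^{-2\beta-1}$.

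**Lemma 2.** *There is a constant $C_2\ge1$ with the following property. Suppose that $\omega\ge\max(C_2,100k^3)$, $\omega^2\ge C_2mk$ and $C_2k\eta\le1$. Then every function $T$ of the ranks of the process, with values in $[0,1]$, satisfies*
$$|\mathbb E_0T-\mathbb E_\pi T|\le Ck^{3/2}(1+N\omega^{-2\beta-2})^{1/2}e^{-k/2}.$$

*Proof.* We bound the derivative of $\mathbb E_\varphi T$ at an arbitrary phase $\varphi_0$. Write $\mathbb E=\mathbb E_{\varphi_0}$, and let $\|\cdot\|_2$ be the corresponding norm for random variables.

*Step 1: complex intensities.* For complex $g\in L^1(\mathbb R^2)$, define
$$\mathcal T(g)=e^{-\int g}\sum_{l\ge0}\frac1{l!}\int T(p_1,\dots,p_l)\prod_{i=1}^lg(p_i)\,dp_i .$$
This functional is smooth on $L^1$, and $\mathcal T(g_\varphi)=\mathbb E_\varphi T$. For a complex function $\psi$, put
$$\|\psi\|^2=\int\frac{|\psi|^2}{g_{\varphi_0}},\qquad\mathcal E(\psi)=e^{-\int\psi}\prod_p\Big\{1+\frac{\psi(p)}{g_{\varphi_0}(p)}\Big\},$$
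where the product is over the points of the process. Then $\mathcal T(g_{\varphi_0}+\psi)=\mathbb E\{T\mathcal E(\psi)\}$. By (B.1),
$$\mathbb E\,\mathcal E(\psi)=1,\qquad\mathbb E\{\mathcal E(\psi)\overline{\mathcal E(\psi')}\}=\exp\int\psi\overline{\psi'}/g_{\varphi_0}.$$
Differentiating the second identity shows that $\|\partial_y\mathcal E(\psi+y\psi')\|_2\le\|\psi'\|e^{\|\psi+y\psi'\|^2}$. Consequently,
$$\|\mathcal E(\psi)\|_2=e^{\|\psi\|^2/2},\qquad\|\mathcal E(\psi+\psi')-\mathcal E(\psi)\|_2\le\|\psi'\|\,e^{2\|\psi\|^2+2\|\psi'\|^2}. \tag{B.9}$$
For functions with disjoint supports, $\mathcal E$ turns sums into products of independent factors.

*Step 2: expansion over clusters.* Put $\delta=1/(10k)$. Let $\mathbf 1_j$ be the indicator of $j\delta\le s<(j+1)\delta$, and let $d_{j,\varphi}=\mathbf 1_jd_\varphi$. Let $\mathcal J$ index the cells that meet $|s|\le1/(\omega\tau)$. Their number satisfies $H\le2+20k/(\omega\tau)$. Since $10k^2/\omega\le\delta$, the $t$-support of $d_{j,\varphi}$ lies in
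$$E_j=t_0+[(j-2)\delta,(j+3)\delta],$$
at distance at least $\delta$ from its ends.

Call a nonempty set $I\subset\mathcal J$ a *cluster* if its consecutive elements differ by at most $20k$. Let $O_I$ consist of the indices in $\mathcal J$ at distance more than $20k$ from $I$. For $\boldsymbol\varphi\in\mathbb R^I$, define
$$G_I(\boldsymbol\varphi)=\sum_{S\subset I}(-1)^{|I\setminus S|}\,\mathcal T\Big(g^*+\sum_{j\in S}d_{j,\varphi_j}+\sum_{j\in O_I}d_{j,\varphi_0}\Big).$$
Let $\hat G_I(q)$, $q\in\mathbb Z^I$, be its Fourier coefficients, and write $\bar q=\sum_jq_j$. We claim that
$$\frac d{d\varphi}\mathbb E_\varphi T\Big|_{\varphi_0}=\sum_I\sum_{j\in I}\partial_jG_I(\varphi_0,\dots,\varphi_0)=\sum_I\sum_{q:\,\bar q\ne0}i\bar q\,e^{i\bar q\varphi_0}\,\hat G_I(q). \tag{B.10}$$

Indeed, give each cell its own phase. By inclusion–exclusion, $\mathcal T(g^*+\sum_jd_{j,\varphi_j})=\sum_{\mathcal A\subset\mathcal J}\nabla_{\mathcal A}$, where
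$$\nabla_{\mathcal A}=\sum_{S\subset\mathcal A}(-1)^{|\mathcal A\setminus S|}\,\mathcal T\Big(g^*+\sum_{j\in S}d_{j,\varphi_j}\Big)$$
depends only on the phases in $\mathcal A$. Group its partial derivatives according to the maximal clusters of $\mathcal A$. The sets having $I$ as a maximal cluster are $I\cup\mathcal A'$ with $\mathcal A'\subset O_I$. When the phases in $O_I$ equal $\varphi_0$, we have $\sum_{\mathcal A'\subset O_I}\nabla_{I\cup\mathcal A'}=G_I$. This proves (B.10).

*Step 3: a deformation of one margin.* Fix a cluster $I$ of size $K\le k$ and a vector $q$ with $\bar q\ne0$. We construct a continuous piecewise linear function $\alpha(t)$ with these properties:

- it is supported in an interval of length one, and $|\alpha|,|\alpha'|\le1$;
- it equals a constant $\alpha_j$ on $E_j$ for $j\in I$, and vanishes on $E_j$ for $j\in O_I$;
- $|q\cdot\boldsymbol\alpha|\ge1/4$, where $\boldsymbol\alpha=(\alpha_j)_{j\in I}$.

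We may assume $\bar q\ge1$. Let $Q(t)=\sum_{j\in I}q_j\mathbf 1\{t\ge t_0+j\delta\}$. Call $t$ *free* if it lies outside $\bigcup_{j\in I}E_j$. This union has measure at most $5k\delta=1/2$.

Slide a window of length one from immediately left of the union to immediately right of it. The window never meets an $E_j$ with $j\in O_I$. The measure of its free points with $Q\ge1$ moves continuously from zero to one. Stop when it equals $1/4$. Because $Q$ is integer valued, the free points with $Q\le0$ then have measure at least $1/4$ in the window.

Set $\alpha'=-1$ on the first of these sets, $\alpha'=1$ on intervals of total length $1/4$ in the second, and $\alpha'=0$ elsewhere. Take $\alpha=0$ to the left of the window. Then $q\cdot\boldsymbol\alpha=-\int Q\alpha'\ge1/4$, and the other properties are immediate.

*Step 4: invariance.* Define
$$g^{[\theta]}(s,t)=g\big(s,t+\theta\alpha(t)\big)\{1+\theta\alpha'(t)\}.$$
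For real $|\theta|<\delta$, the map $t\mapsto t+\theta\alpha(t)$ is an increasing bijection. It preserves ranks, so $\mathcal T(g^{[\theta]})=\mathcal T(g)$. The deformation fixes $d_{j,\varphi}$ for $j\in O_I$, and replaces $t$ by $t+\theta\alpha_j$ in $d_{j,\varphi}$ for $j\in I$.

By Taylor's formula, for $j\in I$ and real $\theta\to0$,
$$d^{[\theta]}_{j,\varphi-\omega\theta\alpha_j}=\tilde d_j(\varphi,\theta)+O(\theta^{k+1})\quad\text{in }L^1,$$
uniformly in real $\varphi$, where
$$\tilde d_j(\varphi,\theta)=\frac{\mathbf 1_j}2\sum_{l=0}^k\frac{(\theta\alpha_j)^l}{l!}\big\{e^{i(\omega\zeta+\varphi)}\partial_\zeta^lB+e^{-i(\omega\zeta+\varphi)}\partial_\zeta^l\overline B\big\}.$$
Put
$$\psi_\theta=(g^*)^{[\theta]}-g^*-\sum_{j\in\mathcal J\setminus O_I}d_{j,\varphi_0},\qquad W(\boldsymbol\varphi,\theta)=\sum_{S\subset I}(-1)^{|I\setminus S|}\,\mathcal E\Big(\psi_\theta+\sum_{j\in S}\tilde d_j(\varphi_j,\theta)\Big).$$
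Since $g^*$ is Gaussian, $W$ extends to an entire function of $(\boldsymbol\varphi,\theta)$. It has mean zero. Invariance gives
$$G_I(\boldsymbol\varphi-\omega\theta\boldsymbol\alpha)=\mathbb E\{TW(\boldsymbol\varphi,\theta)\}+O(\theta^{k+1}).$$

The $q$th Fourier coefficient of the left side is $e^{-i\omega\theta q\cdot\boldsymbol\alpha}\hat G_I(q)$. Comparing coefficients of $\theta^k$, we obtain
$$\hat G_I(q)=\mathbb E(TY_{I,q}),\qquad Y_{I,q}=(-i\omega\,q\cdot\boldsymbol\alpha)^{-k}\,\partial_\theta^k\hat W(q,0). \tag{B.11}$$
The bound in the next step justifies differentiation under the expectation.

*Step 5: size of one term.* Let $r=4ek/\omega\le1$. Take complex arguments with $|\theta|\le r$ and $|\operatorname{Im}\varphi_j|\le1$. The functions $\tilde d_j$ and $d_{j,\varphi_0}$ are supported on a set of area at most $2k/\omega$. By (B.7), they are bounded by $Cm\omega^{-\beta}e^{r\omega/k}$, and $r\omega/k=4e$. Thus
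$$\|\tilde d_j\|+\|d_{j,\varphi_0}\|\le C\eta .$$

Next,
$$(g^*)^{[\theta]}/g^*=\exp\{-\theta\alpha(t)(t-s)-\theta^2\alpha(t)^2/2\}\,\{1+\theta\alpha'(t)\}.$$
This differs from one by at most $Cre^{|t-s|}$ for $t$ in the window, and equals one elsewhere. Since $g^*\le2m\phi(t-s)$ and $|\mathcal J\setminus O_I|\le41kK$,
$$\|\psi_\theta\|^2\le C(mr^2+kK\eta^2)\le C(mr^2+K).$$

Splitting by cells writes $W$ as a product of independent factors:
$$W=\mathcal E\Big(\psi_\theta\Big(1-\sum_{j\in I}\mathbf 1_j\Big)\Big)\prod_{j\in I}\big\{\mathcal E(\psi_\theta\mathbf 1_j+\tilde d_j)-\mathcal E(\psi_\theta\mathbf 1_j)\big\}.$$
By (B.9), $\|W\|_2\le(C\eta)^Ke^{Cmr^2}$. The condition $\omega^2\ge C_2mk$ makes $Cmr^2\le k/2$ for large $C_2$.

Shifting each phase integral by $\pm i$ contributes the factor $e^{-|q|_1}$ to the bound on $\hat W$. Cauchy's formula on $|\theta|=r$, applied in (B.11), contributes $(4/\omega)^kk!\,r^{-k}\le e^{-k}$. Hence
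$$\|Y_{I,q}\|_2\le e^{-|q|_1-k/2}(C\eta)^K. \tag{B.12}$$

If $K>k$, take $\alpha=0$ and $Y_{I,q}=\hat W(q,0)$. Again $\hat G_I(q)=\mathbb E(TY_{I,q})$, and the same estimates give $\|Y_{I,q}\|_2\le e^{-|q|_1}(C\eta)^K$. Since $K>k$, this implies (B.12) after increasing $C$.

*Step 6: summation.* Let $Y_I=\sum_{\bar q\ne0}i\bar q\,e^{i\bar q\varphi_0}Y_{I,q}$. It has mean zero, and (B.12) gives $\|Y_I\|_2\le e^{-k/2}(C\eta)^K$. It depends only on the points with $|t-t_0-\delta\min I|\le2K+1$.

Up to translation there are at most $(20k)^{K-1}$ clusters of size $K$, and each has at most $H$ translates. For a given shape, each $Y_I$ is independent of all but $CkK$ of the others. By (B.10) and $|T|\le1$,
$$\Big|\frac d{d\varphi}\mathbb E_\varphi T\Big|_{\varphi_0}\Big|\le\Big\|\sum_IY_I\Big\|_2\le e^{-k/2}\sum_{K\ge1}(20k)^{K-1}(CkKH)^{1/2}(C\eta)^K\le C(kH\eta^2)^{1/2}e^{-k/2}.$$
The last inequality uses $k\eta\le1/C_2$. Finally, $H\eta^2\le2+20k^2N\omega^{-2\beta-2}$. Integrating over $\varphi_0\in[0,\pi]$ proves the lemma. □

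#### Completion of the proof

Put
$$\bar m=\max\{m,(\log N)^A\},\quad\bar L=\log(e+N/\bar m^{\beta+1}),\quad k=\lceil C_3\bar L\rceil,\quad\omega^2=C_2\bar mk,$$
where $C_3$ is a large constant. Then $k=O(\log N)$. Since $A>5$, we have $\omega\ge\max(C_2,100k^3)$ for large $N$. Since $A(\beta-1/2)>3$,
$$k^2\eta^2\le k^3\bar m^{1/2-\beta}\to0 .$$
Thus Lemma 2 applies. As $N\omega^{-2\beta-2}\le e^{\bar L}\le e^{k/2}$, its bound is at most $Ck^{3/2}e^{-k/4}$. This is below $1/2$ when $C_3$ is large.

Suppose a rank estimator had root mean squared error below $\omega^{-\beta}/6$ at both $c_0$ and $c_\pi$. By (B.8), it would give a test with both error probabilities at most $1/9$. Apply that test to $n$ randomly selected points of a Poisson sample of mean size $2n$. The sample has fewer than $n$ points with probability at most $2/n$.

Average the test over the selection and over the points in $[2u_0,1]^2$. Those points have the same law under both hypotheses, are independent of the others, and exceed them in both coordinates. We obtain a statistic $T$ as in Lemma 2 with
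$$|\mathbb E_0T-\mathbb E_\pi T|\ge\tfrac79(1-2/n)>\tfrac12,$$
a contradiction. By Lemma 1, $\mathcal R_n\ge\omega^{-\beta}/6\gtrsim(\bar m\bar L)^{-\beta/2}$. This proves (ii) and (iii). □

### B.4 Proof of Theorem 3

*Sufficiency.* By Section 4, we need only consider indices with $N^{-o(1)}\le m<C_1\log N$. Fix $h\le1/8$.

We use the solution of Bernstein's approximation problem for exponential weights (see Lubinsky, 2007). It states that, for every $a>0$ and every bounded continuous $\kappa$, the infimum of $\sup_z|P(z)-\kappa(z)|e^{-a|z|}$ over polynomials $P$ is zero. Choose $P$, of degree $d$, with
$$|P(z)-\kappa(z)|\le h\,e^{|z|/(2M)}.$$
Use (2.2), truncated to $[0,M]$, with the polynomial version of $\Psi_p$ and with
$$w(u,v)=\ell(u)\,\mathbf 1\{|\tilde G(v)-u_0|\le3u_0/8\}.$$

Condition on $\Pi_1$, on the event $\Delta\le u_0h/2$, whose probability tends to one. Then $w$ vanishes unless $|u-u_0|\le3u_0h/2$ and $|v-u_0|\le7u_0/16$. It equals $\ell(u)$ when $|z|\le1$.

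Let $\nu$ be the measure $|w|c\,du\,dv$. For large $N$ we have $\sigma\le u_0h$. Cut the range of $u$ into intervals of length at most $\sigma$ and apply Assumption 3 to each. This gives
$$\nu\{|z|>y\}\le Ce^{-y/M},\qquad y\ge0,$$
with $C$ independent of $h$. Hence $\int w(P-\kappa)c=O(h)$. Also $|\kappa(z)|\le Ch^\beta$ for $|z|>1$. As in Step 3 of Appendix B.2, the conditional bias is therefore $O\{h+h^\beta+\Delta/(u_0h)\}$.

Let $C'$ denote constants that may depend on $h$ and $P$. By (B.2), $|\Gamma|^j\le(M+|z|)^j\min(1,|\Gamma|)$ for $j\ge1$. All moments of $z$ under $\nu$ are bounded. Proposition 1 and the Cauchy–Schwarz inequality bound the conditional variance by
$$C'(1+m^{-d})\Big[\frac1N+\Big\{\iint\min(1,|\Gamma|)\,d\nu\,d\nu\Big\}^{1/2}\Big].$$

Take $y=N^{1/4}$. If $|z|,|z'|\le y$ and $|u-u'|>3y\sigma$, Assumption 3 gives $|\Gamma(p,p')|\le Me^{-y/M}$. The remaining pairs have $\nu\otimes\nu$ measure at most $C'(e^{-y/M}+ym/N)$. The variance is thus at most $C'(1+m^{-d})N^{-1/4}$, which tends to zero.

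It follows that $\limsup\mathcal R_n\le C(h+h^\beta)$. Letting $h\downarrow0$ proves sufficiency.

*Necessity.* It suffices to treat sequences with $m\le N^{-\epsilon}$. Fix an integer $k>1/\epsilon$.

Let $f_*$ be a smooth even probability density, supported on $[-1,1]$ and positive inside. Let $\mathcal S$ be the space of smooth even functions supported on $[-3/4,3/4]$ with integral zero. Let $\mathcal F$ consist of the functions $f_*+\psi$, where $\psi$ ranges over a small open ball of $\mathcal S$ in the $C^{\lceil\beta\rceil}$ norm.

Each $f\in\mathcal F$ defines a copula as follows. Let $U$ be uniform. If $U\le2u_0$, let $V$ be $U+\sigma Z$ reflected at $0$ and $2u_0$, where $Z$ is independent with density $f$. Otherwise let $V$ be independent and uniform on $[2u_0,1]$. The transition kernel is symmetric, so $V$ is uniform. Near the target the rescaled density is $f(z)$, and $|V-U|\le\sigma$ on the first square. The copula density therefore belongs to $\mathcal C$.

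We divide the observations with $U_i\le2u_0$ into groups. The leftmost unused observation, at $a$ say, is a *leader*. Examine the intervals $(a+2(j-1)\sigma,a+2j\sigma]$ for $j=1,2,\dots$, and stop at the first empty one. The leader and the observations found form a group. Its *type* is the list of counts in these intervals. Different groups are more than $2\sigma$ apart in $U$, so they keep their order in $V$.

Record the position of each leader and the interval of every other member. The law of this record does not depend on $f$. Call the record *good* if every group has at most $k$ members and no leader is within $(2k+1)\sigma$ of $0$ or $2u_0$. A union bound shows that it fails to be good with probability at most
$$2N(2km)^k+2(2k+1)m\to0 .$$

Given a good record, the non-leaders are independent and uniform on their intervals, and no reflection occurs. The rank patterns within the groups are then independent. For a group with $l$ members, the probability of a given pattern has the form
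$$\int\Upsilon(z_1,\dots,z_l)\prod_{i=1}^lf(z_i)\,dz_i,$$
where $0\le\Upsilon\le1$ depends only on the type and the pattern. Collect these finitely many probabilities, for $l\le k$, in a vector $\Theta(f)$. The map $\Theta$ is polynomial and does not depend on $n$. If $\Theta(f_1)=\Theta(f_2)$, the total variation distance between the two laws of the ranks tends to zero.

Choose $f_1\in\mathcal F$ at which the derivative of $\Theta$, acting on $\mathcal S$, has maximal rank $r$. The components of this derivative are bounded in the $L^1$ norm. Evaluation at $z_0$ is not, so it is not a linear combination of them. Hence some $\psi_0$ in the kernel of the derivative has $\psi_0(z_0)\ne0$.

Choose $\psi_1,\dots,\psi_r\in\mathcal S$ on whose span the derivative has rank $r$. On $f_1+\operatorname{span}(\psi_0,\dots,\psi_r)$, the map $\Theta$ has constant rank $r$ near $f_1$. By the constant rank theorem, its level set through $f_1$ is a curve tangent to $\psi_0$. This curve contains some $f_2\in\mathcal F$ with $f_2(z_0)\ne f_1(z_0)$. By Lemma 1,
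$$\liminf\mathcal R_n\ge\tfrac12|f_1(z_0)-f_2(z_0)|>0 .$$
□

## C Verification of the examples in Section 6

For (6.1), take $\sigma=u_0^{1+\gamma}/20$ and put
$$D=v^{-\gamma}-u^{-\gamma},\qquad S=1+e^D-e^{1-u^{-\gamma}},\qquad l=u^{-\gamma}+\log S .$$
Differentiation gives
$$f=\frac\gamma{20}\Big(\frac{uv}{u_0^2}\Big)^{-1-\gamma}(u_0^\gamma l)^{-1-1/\gamma}\Big(1+\frac{1+1/\gamma}l\Big)\frac{e^D}{S^2}.$$
On the rectangle of Assumption 2, the functions $D$, $S$ and $u_0^\gamma l$ and their derivatives in $(x,z)$ are bounded uniformly in $u_0$. Also $S\ge e^D$ and $l\ge u^{-\gamma}$. Thus $f$ is uniformly smooth and bounded away from zero there.

For $a\le b$, convexity of $y\mapsto y^{-1/\gamma}$ gives
$$\mathbb P(U\le a,V>b)=a-\mathsf C(a,b)\le\gamma^{-1}a^{1+\gamma}\exp(b^{-\gamma}-a^{-\gamma}).$$
Since $a^{-\gamma}-b^{-\gamma}\ge\gamma b^{-1-\gamma}(b-a)$ and the copula is symmetric, Assumption 3 follows.

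For the Clayton copula with parameter $\theta>0$, take $\sigma=u_0/20$. The probability in Assumption 3 is at most $60\sigma$, and $b-a\le20\sigma$, so that assumption holds for large $M$. Assumption 2 follows from
$$u_0\,c(u_0y_1,u_0y_2)=(1+\theta)(y_1y_2)^{-1-\theta}\big(y_1^{-\theta}+y_2^{-\theta}-u_0^\theta\big)^{-2-1/\theta}.$$
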